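# The Minimum Dual Divergence Estimator Equals Maximum Likelihood up to an Exact Price per Outlier, with Application to Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum dual $\varphi$-divergence estimators need no smoothing, but are generally regarded as not robust. We determine how their behavior depends on $\varphi$. On a sample from the model, the estimator is equal to the maximum likelihood estimator with probability tending to one. Neither identifiability nor a nonsingular Fisher information is required, so overfitted mixtures are covered. Robustness is decided by the number $B=\int_0^\infty t\varphi''(t)\,dt/\varphi''(1)$. If $B$ is finite, replacing $m=o(n)$ observations arbitrarily costs at most $(B+o(1))m$ units of clean log-likelihood, whatever the dimension of the model. This constant is sharp, and we compute the response curve that leads to it. If $B$ is infinite, as for all Cressie–Read divergences, one outlier can break the estimator. The main tool is a theorem of independent interest: even in singular models, the log-likelihood decreases quadratically in Hellinger distance away from its maximizer.

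**Index Terms.** Dual divergence estimator, maximum likelihood, mixture model, robustness, singular model.

## Introduction

Minimum divergence estimation aims to keep the precision of the maximum likelihood estimator (MLE) while removing its sensitivity to outliers. Beran [2] and Lindsay [3] showed that $\varphi$-divergences can do both, but continuous data must first be smoothed or grouped. Liese and Vajda [4] and Broniatowski and Keziou [5] avoided this step by duality. For a model $(p_\theta)_{\theta\in\Theta}$ and a sample $Y_1,\dots,Y_n$, put $\varphi^\#(t)=t\varphi'(t)-\varphi(t)$ and

$$
M_n(\theta,\alpha)=\int\varphi'\Big(\frac{p_\theta}{p_\alpha}\Big)p_\theta-\frac1n\sum_{i=1}^n\varphi^\#\Big(\frac{p_\theta}{p_\alpha}\Big)(Y_i),\qquad
\hat D_n(\theta)=\sup_{\alpha\in\Theta}M_n(\theta,\alpha). \tag{1}
$$

Any minimizer of $\hat D_n$ is called a minimum dual $\varphi$-divergence estimator (MD$\varphi$DE).

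Broniatowski and Vajda [6] asked how far these estimators are efficient and robust, according to the choice of $\varphi$. First-order efficiency in regular models is known [5]. The evidence on robustness has been negative. The influence function is generally unbounded [7], and the estimator is identified with the MLE in exponential families in [8]. Al Mohamad [9] concluded that it is generally not robust and returned to kernel smoothing. Al Mohamad and Broniatowski [1] designed proximal-point algorithms to compute it in mixture models. On a contaminated Gaussian mixture they found errors of 0.334 (Pearson) and 0.321 (Hellinger), against 0.335 for the EM algorithm.

This paper answers the question of [6] for the MD$\varphi$DE. Normalize $\varphi''(1)=1$ and define

$$
B=\int_0^\infty t\varphi''(t)\,dt. \tag{2}
$$

Let $L_n$ be the log-likelihood of a clean sample and $\hat\theta_n$ its maximizer, taken near the truth if $L_n$ is unbounded. Under the assumptions of Section III, we prove the following.

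- On the clean sample, the MD$\varphi$DE is unique and **equal** to $\hat\theta_n$ with probability tending to one. This holds at singular parameters too (Theorem 2).
- If $B<\infty$ and $\tilde\theta$ is computed after $m=o(n)$ arbitrary replacements, then
$$
0\le L_n(\hat\theta_n)-L_n(\tilde\theta)\le (B+o_P(1))\,m .
$$
There is no additive term, and $B$ cannot be lowered (Theorems 3 and 4).
- If $B=\infty$, one outlier breaks the estimator in the normal location model (Theorem 5). All $\varphi$-divergences used in [1] have $B=\infty$.

The closest earlier work concerns the $\rho$-estimators of Baraud, Birgé and Sart [10], [11]. The principle that a min–max comparison of bounded functions of likelihood ratios gives robustness comes from that theory, which provides finite-sample Hellinger bounds. The MLE is known to be a $\rho$-estimator in convex models [11], and asymptotically in sufficiently regular models [10, Sec. 5]; see also Sart [12]. Those results on the MLE do not cover singular finite mixtures, and they do not give the exact effect of an outlier. Our proofs give both for the $\rho$-criterion as well (Remark 2). Maronna and Yohai [13] obtain closeness to the MLE differently, through a robust pilot estimator and a threshold.

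For singular models, limit theorems for the likelihood are available [14], [15], and uniqueness of the limiting Gaussian maximizer has been proved for mixtures [16]. An exact identity needs more, since it concerns pairs of parameters that are arbitrarily closer than $n^{-1/2}$. Theorem 1 provides this control.

Section I fixes the notation and Section II gathers the analytical tools. Section III contains the results and their proofs. Section IV applies them to Gaussian, Weibull and Cauchy mixtures.

## I. A description of the estimator

### A. Framework and notation

The $p_\theta$ are positive continuous densities on a connected open set $\mathcal Y\subset\mathbb R^\ell$. Parameters with the same density are identified, so uniqueness always refers to densities. The sample is i.i.d. from $P_0=P_{\theta_0}$, with density $p_0$ and empirical measure $P_n$. We write $Pf=\int f\,dP$ and

$$
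L_n(\theta)=\sum_{i=1}^n\log p_\theta(Y_i),\qquad u_{\theta\alpha}=\log\frac{p_\theta}{p_\alpha},\qquad h^2(\theta,\alpha)=\int(\sqrt{p_\theta}-\sqrt{p_\alpha})^2\le2 .
$$

The total variation distance lies between $h^2/2$ and $h$. The letter $C$ denotes constants that may change from line to line.

### B. The divergence and its constant

We take $\varphi\in\mathcal C^3(0,\infty)$ with $\varphi''>0$, $\varphi(1)=\varphi'(1)=0$, $\varphi''(1)=1$, and $|\varphi'(t)|\le C(t^q+t^{-q})$ for some $q$. Put $a(u)=\varphi'(e^u)$ and $b(u)=\varphi^\#(e^u)$. Both functions increase, vanish at $0$ and have slope $1$ there. Moreover,

$$
b'(u)=e^ua'(u),\qquad M_n(\theta,\alpha)=P_\theta\, a(u_{\theta\alpha})-P_n\,b(u_{\theta\alpha}).
$$

Taking $\alpha=\theta$ shows that $\hat D_n\ge0$. We have $B=B_++B_-$, where $B_+=b(+\infty)$ and $B_-=-b(-\infty)$. When $B<\infty$, integrating $a'=e^{-u}b'$ gives

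$$
|a(u)|\le B(1+e^{-u}). \tag{3}
$$

The Cressie–Read functions have $\varphi''(t)=t^{\gamma-2}$, so $B=\infty$ for all $\gamma$. Le Cam's divergence, $\varphi(t)=(t-1)^2/(t+1)$, has $B=4$. The negative exponential disparity of [3], $\varphi(t)=te^{1-1/t}-2t+1$, has $B=e$.

### C. Corrupted samples

An *$m$-corruption* replaces $Y_i$, for $i$ in a set $I$ of size $m$, by arbitrary points $\tilde Y_i\in\mathcal Y$. Both $I$ and the new points may depend on the sample. We write $\tilde M_n$ and $\tilde D_n$ for (1) computed on the new sample, while $L_n$ always refers to the clean one. Since the range of $b$ has length $B$,

$$
|\tilde M_n-M_n|\le Bm/n. \tag{4}
$$

## II. Analytical tools

### A. Results recalled from the literature

**(F1)** [17, Examples 19.7, 19.8]. A class of square-integrable functions indexed by a bounded Euclidean set is Donsker if it is Lipschitz in the index, with a square-integrable Lipschitz factor. A class indexed continuously by a compact metric space is Glivenko–Cantelli if it has an integrable envelope.

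**(F2)** [18, Lemma 2.10.14]. If $\mathcal S$ is $P_0$-Donsker with bounded means, then $\sup_{s\in\mathcal S}|(P_n-P_0)s^2|\to0$ in probability.

**(F3)** [19, Ch. II]. Every ideal $\mathcal I$ of holomorphic germs at a point is finitely generated. Suppose that generators $g_1,\dots,g_J$ are holomorphic on an open neighborhood $U$. A locally uniform limit on $U$ of holomorphic functions with germs in $\mathcal I$ has its germ in $\mathcal I$. There are also a compact neighborhood $Q\subset U$ and a constant $C$ with the following property. Every $f$ holomorphic on $U$ with germ in $\mathcal I$ equals $\sum_jf_jg_j$ on $Q$, with $f_j$ holomorphic and $\sup_Q|f_j|\le C\sup_Q|f|$.

**(F4)** [20], [21]. A family of sets defined, jointly in the point and finitely many real parameters, by a first-order formula in $+,\times,<,\exp$ is a Vapnik–Chervonenkis (VC) class.

### B. A maximum of convex functions is strongly attained at most points

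The next lemma is a quantitative form of Jensen's sliding paraboloid argument; see [22, Lemma A.3].

**Lemma 1.** *Let $(F_\theta)$ be differentiable convex functions on the closed unit ball of $\mathbb R^J$, with gradients bounded by $K$. Suppose that $F=\max_\theta F_\theta$ is attained at every point. Let $0<2K\tau<\rho\le1/2$. There is a compact subset $G$ of $\{|w|\le\rho\}$, filling at least the fraction $(1-2K\tau/\rho)^J$ of this ball, such that $w\in G$ and $F_\theta(w)=F(w)$ imply*

$$
F_\theta(w)-F_\alpha(w)\ge\tfrac\tau2|\nabla F_\theta(w)-\nabla F_\alpha(w)|^2\quad\text{for all }\alpha .
$$

*Proof.* Let $G$ be the compact set of points $w$ which maximize $F(w)-|w-x|^2/(2\tau)$ over the unit ball for some $|x|\le\rho-2K\tau$. Comparison with the value at $x$ gives $|w-x|\le2K\tau$, so $|w|\le\rho$. With $\xi=(w-x)/\tau$, maximality reads

$$
F(w')\le F(w)+\xi\cdot(w'-w)+|w'-w|^2/(2\tau),\qquad |w'|\le1 .
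$$

Hence $\xi=\nabla F_\theta(w)$ whenever $F_\theta(w)=F(w)$. Let $A$ be an affine minorant of $F$ with slope $\xi'$, where $|\xi'|\le K$. Choosing $w'=w+\tau(\xi'-\xi)$ gives

$$
F(w)-A(w)\ge\tfrac\tau2|\xi-\xi'|^2. \tag{5}
$$

Taking for $A$ the tangent to $F_\alpha$ at $w$ proves the stated inequality.

Now take two triples $(x_1,w_1,\xi_1)$ and $(x_2,w_2,\xi_2)$. Apply (5) at each point to the tangent at the other, and add. This gives $(\xi_1-\xi_2)\cdot(w_1-w_2)\ge\tau|\xi_1-\xi_2|^2$. Since $x_i=w_i-\tau\xi_i$, we get $|x_1-x_2|\le|w_1-w_2|$. Thus $w\mapsto x$ is a 1-Lipschitz map from $G$ onto the ball of radius $\rho-2K\tau$. Such a map does not increase volume. ∎

## III. Properties of the estimator

Put $N_\delta=\{\theta:h(\theta,\theta_0)\le\delta\}$ and fix $N=N_{\delta_0}$ with $\delta_0>0$. Let $\bar p=\sup_Np_\theta$, $\underline p=\inf_Np_\theta$, and

$$
\mathcal S=\{s_{\theta\alpha}=u_{\theta\alpha}/h(\theta,\alpha):\ \theta\ne\alpha\text{ in }N\}.
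$$

We use the following assumptions.

- **A1.** $(N,h)$ is compact. The class $\mathcal S$ is $P_0$-Donsker and has a finite envelope $E\ge1$ with $\int E^2\bar p<\infty$.
- **A2.** The density $p_0$ and the elements of $\mathcal S$ are $\mathcal C^2$. On each compact subset of $\mathcal Y$, the elements of $\mathcal S$ and their first two derivatives are uniformly bounded.
- **A3.** $B<\infty$, and $\{b(u_{\theta\alpha}):\theta,\alpha\in\Theta\}$ is $P_0$-Glivenko–Cantelli.
- **A3′.** $N=\Theta$, and $\int E^2(\bar p/\underline p)^q\,\bar p<\infty$ for every $q$. Here $\varphi$ is arbitrary.

Assumption A1 is a two-point version of the condition on generalized scores in [14]. It makes $\theta\mapsto p_\theta(y)$ continuous on $N$, so $L_n$ has a maximizer $\hat\theta_n$ over $N$. When $N=\Theta$, this is the ordinary MLE.

For $B<\infty$, the Glivenko–Cantelli property in A3 follows from (F1) if $N=\Theta$. It also holds if the sets $\{p_\theta>tp_\alpha\}$ form a VC class, because

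$$
b(u_{\theta\alpha})+B_-=\int_0^\infty\mathbf 1\{p_\theta>tp_\alpha\}\,t\varphi''(t)\,dt.
$$

We first show that A1 and A2 hold at all parameters of an analytic model, however singular. The use of finitely generated ideals for such a purpose follows Watanabe [15].

**Proposition 1.** *Let $\Theta\subset\mathbb R^d$ be compact and take $N=\Theta$. Suppose that $p_\theta(y)$ extends holomorphically in $\theta$ to an open set $\Omega\subset\mathbb C^d$ containing $\Theta$. Suppose that the extension and its first two $y$-derivatives are jointly continuous. Assume that $|p_\theta|\le W$ for $\theta\in\Omega$, with $W$ finite and $\int W(W/\underline p)^4<\infty$. Then A1 and A2 hold at every $\theta_0\in\Theta$. If the integral is finite with every exponent in place of $4$, then A3′ holds too.*

*Proof.* Compactness for $h$ follows from Scheffé's lemma. By a finite covering, it suffices to work near one point of $\Theta^2$.

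Let $\mathcal I$ be the ideal generated at that point by the functions $(\theta,\alpha)\mapsto\int\chi\,(p_\theta-p_\alpha)$, with $\chi\in\mathcal C_c^\infty(\mathcal Y)$. Finitely many of them, $g_1,\dots,g_J$, generate $\mathcal I$. They satisfy $|g_j|\le Ch$ on $\Theta^2$.

Fix $y$. By mollification and (F3), the function $(\theta,\alpha)\mapsto(p_\theta-p_\alpha)(y)$ belongs to $\mathcal I$, as do its first two $y$-derivatives. The bound in (F3) shows that all of them are $O(h(\theta,\alpha))$, uniformly for $y$ in compact sets. Now

$$
u_{\theta\alpha}=(p_\theta-p_\alpha)\,\lambda_{\theta\alpha},\qquad \lambda_{\theta\alpha}=\int_0^1\frac{dt}{tp_\theta+(1-t)p_\alpha},
$$

and A2 follows.

By (F3) we may also write $(p_\theta-p_\alpha)(y)=\sum_jf_j(y;\theta,\alpha)g_j(\theta,\alpha)$ with $|f_j|\le CW(y)$. Cauchy's inequalities show that $f_j$ and $p_\theta$ are $CW(y)$-Lipschitz in the parameters on a smaller neighborhood. Thus

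$$
s_{\theta\alpha}=\lambda_{\theta\alpha}\sum_jc_jf_j,\qquad c_j=g_j/h,
$$

is bounded by $E=CW/\underline p$. It is Lipschitz in the bounded index $(c,\theta,\alpha)$, with factor $C(W/\underline p)^2$. Since $\bar p\le W$, (F1) gives A1, and the last assertion follows. ∎

### A. The likelihood has a strong maximum

**Theorem 1.** *Assume A1 and A2. Then $h(\hat\theta_n,\theta_0)=O_P(n^{-1/2})$. For every $\varepsilon>0$ there is $\kappa\in(0,1)$ such that, for all large $n$, with probability at least $1-\varepsilon$,*

$$
L_n(\hat\theta_n)-L_n(\alpha)\ge\kappa\,n\,h^2(\hat\theta_n,\alpha)\quad\text{for all }\alpha\in N. \tag{6}
$$

*Proof.* We move the data by an amount too small to detect, and use Lemma 1 to show that (6) holds for most such moves. Write $H=\sqrt n\,h$ and $H(\theta)=H(\theta,\theta_0)$.

*Step 1: the rate.* By A1, $Z_n=\sup_{\mathcal S}\sqrt n|(P_n-P_0)s|$ is $O_P(1)$. Also $P_0u_{\theta\theta_0}\le2P_0(e^{u_{\theta\theta_0}/2}-1)=-h^2(\theta,\theta_0)$. Hence

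$$
L_n(\theta)-L_n(\theta_0)\le Z_nH(\theta)-H(\theta)^2, \tag{7}
$$

which gives $H(\hat\theta_n)\le Z_n$.

*Step 2: finitely many moves detect every pair.* By A2 and the Arzelà–Ascoli theorem, $\mathcal S$ has compact closure for local $\mathcal C^1$ convergence. We claim that this closure contains no constant.

Suppose that $s_i=s_{\theta_i\alpha_i}$ tends to a constant $c$. Dominated convergence gives $\int(s_i-c)^2\bar p\to0$. Put $\mu_i=\int_0^1p_{\theta_i}^tp_{\alpha_i}^{1-t}dt$, so that $p_0e^{-\delta_0E}\le\mu_i\le\bar p$. Then

$$
0=\int\frac{p_{\theta_i}-p_{\alpha_i}}{h(\theta_i,\alpha_i)}=\int s_i\mu_i=c\int\mu_i+o(1),
$$

which forces $c=0$. But $|\sqrt{p_\theta}-\sqrt{p_\alpha}|\le\sqrt{\bar p}\,|u_{\theta\alpha}|/2$ gives $\int s_i^2\bar p\ge4$, a contradiction.

Since $\mathcal Y$ is connected, each $s$ in the closure admits a smooth compactly supported vector field $v$ with $P_0(v\cdot\nabla s)>2$. This condition is open in $s$, so finitely many fields $v_1,\dots,v_J$ suffice. Let $V(y)$ be the matrix with these columns. Then $|P_0(V^\top\nabla s)|>2$ for all $s\in\mathcal S$.

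*Step 3: moving the data.* For $|w|\le1$, let $T_w(y)=y+n^{-1/2}V(y)w$. For large $n$ this is a diffeomorphism of $\mathcal Y$ which is the identity outside the support of $V$. Let $L^w$ be the log-likelihood of $(T_wY_i)_{i\le n}$. We have

$$
L^w(\theta)-L^w(\alpha)=H(\theta,\alpha)\sqrt n\,P_n(s_{\theta\alpha}\circ T_w).
$$

By A2, the Hessian of this difference in $w$ has norm at most $CH(\theta,\alpha)/\sqrt n$. Its gradient at $w=0$ is $H(\theta,\alpha)P_n(V^\top\nabla s_{\theta\alpha})$. The class $\{V^\top\nabla s\}$ is totally bounded in supremum norm, so it obeys the uniform law of large numbers. Therefore, with probability tending to one, for all $|w|\le1$ and $\theta,\alpha\in N$,

$$
H(\theta,\alpha)\le\big|\nabla_w\big(L^w(\theta)-L^w(\alpha)\big)\big|\le C_1H(\theta,\alpha). \tag{8}
$$

Fix $z$, and let $\Omega_n$ be the event on which (8) holds and $Z_n\le z$. Put $r=z+C_1$. On $\Omega_n$, (7) and (8) give

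$$
L^w(\theta)-L^w(\theta_0)\le rH(\theta)-H(\theta)^2.
$$

Any maximizer $\theta^w$ of $L^w$ over $N$ thus has $H(\theta^w)\le r$. If $H(\alpha)>2r$, then

$$
L^w(\theta^w)-L^w(\alpha)\ge\tfrac12H(\alpha)^2\ge\tfrac29H(\theta^w,\alpha)^2 .
$$

For $H(\theta)\le2r$, define $F_\theta(w)=L^w(\theta)-L^w(\theta_0)+|w|^2$. For large $n$ these functions are convex, with gradients bounded by $K=2C_1r+2$. Apply Lemma 1 and the lower bound in (8). On $\Omega_n$, the moved sample satisfies (6) with $\kappa=\min(\tau/2,2/9)$ for at least the fraction $(1-2K\tau/\rho)^J$ of the ball $\{|w|\le\rho\}$.

*Step 4: removing the move.* The density $(p_0\circ T_w)\det\nabla T_w$ differs from $p_0$ by $O(|w|/\sqrt n)$, and only on a compact set where $p_0$ is bounded below. The laws of $Y_1$ and $T_wY_1$ are therefore at Hellinger distance $O(|w|/\sqrt n)$. Consequently the laws of the two samples are within $C_2|w|$ in total variation.

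The set of samples satisfying (6) is closed, by A2 and compactness of $N$. Averaging over $|w|\le\rho$ and using Fubini's theorem, we find that (6) has probability at least

$$
\mathbb P(\Omega_n)(1-2K\tau/\rho)^J-C_2\rho .
$$

Choose $z$ large, then $\rho$ small, then $\tau$ small. ∎

### B. The identity with maximum likelihood

The next two propositions describe $M_n$ for nearby and for distant pairs.

**Proposition 2.** *Assume A1, and A3 or A3′. For every $\eta>0$ there is $\delta\in(0,\delta_0]$ such that, with probability tending to one,*

$$
\Big|M_n(\theta,\alpha)-\frac{L_n(\alpha)-L_n(\theta)}n\Big|\le\eta\,h^2(\theta,\alpha)\quad\text{for all }\theta,\alpha\in N_\delta .
$$

*Proof.* Let $\beta=b''(0)/2$, so that $a''(0)=2\beta-1$. The functions

$$
k(u)=b(u)-u-\beta u^2,\qquad j(u)=a(u)+e^{-u}-1-\beta u^2
$$

are $o(u^2)$ at $0$. There are therefore $q\ge0$ and a bounded nondecreasing $\omega$ with $\omega(0+)=0$ such that

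$$
|k(u)|\le u^2\omega(|u|)e^{q|u|},\qquad|j(u)|\le u^2\omega(|u|)e^{q|u|}(1+e^{-u}),\qquad |b(u)|\le Ce^{q|u|}.
$$

When $B<\infty$ we take $q=0$, which (3) allows. Put $R=(\bar p/\underline p)^q$. Under either assumption, $\int E^2R\bar p<\infty$.

For $u=u_{\theta\alpha}$ we have $P_\theta(e^{-u}-1)=0$. Hence

$$
M_n(\theta,\alpha)+P_nu=\beta(P_\theta-P_n)u^2+P_\theta j(u)-P_nk(u).
$$

On $N_\delta$ we have $|u|\le h(\theta,\alpha)E\le2\delta E$ and $|p_\theta-p_0|\le\bar p\min(1,\delta E)$. After division by $h^2(\theta,\alpha)$, the right side is bounded in absolute value by

$$
|\beta|\sup_{\mathcal S}|(P_n-P_0)s^2|+|\beta|\int E^2\min(1,\delta E)\bar p+2\int E^2R\,\omega(2\delta E)\bar p+P_n\big[E^2R\,\omega(2\delta E)\big].
$$

The first term tends to zero by (F2), and the last tends to its expectation. The resulting integrals tend to zero with $\delta$, by dominated convergence. ∎

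**Proposition 3.** *Under the same assumptions, for every $\delta\in(0,\delta_0]$ there are $\delta'\in(0,\delta/2)$ and $c>0$ such that, with probability tending to one,*

$$
M_n(\theta,\alpha)\le-c\quad\text{and}\quad M_n(\alpha,\theta)\ge c\qquad\text{for all }\theta\in N_{\delta'},\ \alpha\notin N_\delta .
$$

*Proof.* The class $\{b(u_{\theta\alpha})\}$ is Glivenko–Cantelli, by A3 or (F1), and has envelope $CR$. Replacing $P_n$ by $P_\theta$ therefore changes either quantity by at most

$$
o_P(1)+C\int R\min(1,\delta'E)\,\bar p. \tag{9}
$$

With $u=u_{\theta\alpha}$, the two quantities then become $-P_\theta(b-a)(u)$ and $P_\theta\varphi(e^{-u})$. Since $(b-a)'=(e^u-1)a'$, both $(b-a)(u)$ and $\varphi(e^{-u})$ are nonnegative, and strictly increasing for $u>0$.

Put $v=\delta^2/16$. The total variation distance $P_\theta(1-e^{-u})_+$ is at least $h^2(\theta,\alpha)/2\ge2v$. As $(1-e^{-u})_+\le v+\mathbf 1\{u>v\}$, we get $P_\theta(u>v)\ge v$. Both expectations are thus at least

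$$
2c:=v\min\{(b-a)(v),\varphi(e^{-v})\}.
$$

Choose $\delta'$ so that the second term of (9) is below $c/2$. ∎

**Theorem 2.** *Assume A1, A2, and A3 or A3′. With probability tending to one, $\hat\theta_n$ is the only minimizer of $\hat D_n$ over $\Theta$, and $\hat D_n(\hat\theta_n)=0$. Moreover, if $\delta_n\to0$, then uniformly on $N_{\delta_n}$,*

$$
n\hat D_n(\theta)=(1+o_P(1))\big(L_n(\hat\theta_n)-L_n(\theta)\big).
$$

*Proof.* Fix $\varepsilon>0$ and $\zeta\in(0,1/4)$. Take $\kappa$ from Theorem 1, then $\delta$ from Proposition 2 with $\eta=\zeta\kappa/2$, then $\delta'$ and $c$ from Proposition 3. Let $\mathcal E_n$ be the event on which the three conclusions hold and $\hat\theta_n\in N_{\delta'}$. Its probability is at least $1-\varepsilon-o(1)$.

Put $\Delta(\theta)=(L_n(\hat\theta_n)-L_n(\theta))/n$. By (6), $h^2(\theta,\alpha)\le2(\Delta(\theta)+\Delta(\alpha))/\kappa$ on $N$. Hence, on $\mathcal E_n$,

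$$
|M_n(\theta,\alpha)-\Delta(\theta)+\Delta(\alpha)|\le\zeta\big(\Delta(\theta)+\Delta(\alpha)\big),\qquad\theta,\alpha\in N_\delta. \tag{10}
$$

Taking $\hat\theta_n$ as the second argument in (10) and in Proposition 3 gives

$$
\hat D_n\ge(1-\zeta)\Delta\ \text{ on }N_\delta,\qquad\hat D_n\ge c\ \text{ outside }N_\delta. \tag{11}
$$

For $\theta\in N_{\delta'}$, the points $\alpha\notin N_\delta$ give negative values of $M_n(\theta,\alpha)$. So (10) also gives $\hat D_n\le(1+\zeta)\Delta$ on $N_{\delta'}$. By (6), $\Delta$ vanishes on $N$ only at $\hat\theta_n$. Since $\varepsilon$ and $\zeta$ are arbitrary, both assertions follow. ∎

In particular, the statistic $2n\hat D_n(\theta_0)$ differs from the likelihood ratio statistic over $N$ by $o_P(1)$, even when $\theta_0$ is singular.

### C. The price of an outlier

**Theorem 3.** *Assume A1, A2 and A3.*

*(a) For every $\varepsilon>0$ there is $K$ such that the following holds with probability at least $1-\varepsilon-o(1)$. For every $m\le n$, every $m$-corruption and every $\tilde\theta$ with $\tilde D_n(\tilde\theta)\le\tilde D_n(\hat\theta_n)$,*

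$$
h^2(\tilde\theta,\hat\theta_n)\le Km/n .
$$

*(b) Let $m_n=o(n)$ and $B'>B$. With probability tending to one, for every $m\le m_n$ and every $m$-corruption, $\tilde D_n$ attains its minimum, and every minimizer satisfies*

$$
0\le L_n(\hat\theta_n)-L_n(\tilde\theta)\le B'm .
$$

*Proof.* We work on $\mathcal E_n$. By (4), $\hat D_n(\tilde\theta)\le2Bm/n$. By (6) and (11),

$$
\hat D_n(\theta)\ge\min\{(1-\zeta)\kappa,\,c/2\}\,h^2(\theta,\hat\theta_n)\quad\text{on }\Theta.
$$

This proves (a).

We turn to (b). For large $n$ we have $2Bm_n/n<c$, so the set $\{\tilde D_n\le\tilde D_n(\hat\theta_n)\}$ lies in the compact set $N_\delta$. By (3) and dominated convergence, each $\tilde M_n(\cdot,\alpha)$ is continuous there. Thus $\tilde D_n$ is lower semicontinuous on $N_\delta$ and attains its minimum over $\Theta$ in that set. This gives the left inequality.

We next show that the deleted observations are negligible. For every $t>0$,

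$$
e_n:=\max_{|I|\le m_n}\frac1n\sum_{i\in I}E^2(Y_i)\le\frac{tm_n}n+P_n\big[E^2\mathbf 1\{E^2>t\}\big],
$$

so $e_n\to0$ in probability. Since $|b(u)|\le C|u|$, the Cauchy–Schwarz inequality gives, for $\theta,\alpha\in N$,

$$
\frac1n\sum_{i\in I}|b(u_{\theta\alpha}(Y_i))|\le Ch(\theta,\alpha)\sqrt{e_nm/n}\le C\sqrt{e_n}\,\big(h^2(\theta,\alpha)+m/n\big).
$$

With probability tending to one, $C\sqrt{e_n}\le\zeta\kappa/2$. Together with (10), this gives, for $\theta,\alpha\in N_\delta$,

$$
\Big|\tilde M_n(\theta,\alpha)-\Delta(\theta)+\Delta(\alpha)+\frac1n\sum_{i\in I}b(u_{\theta\alpha}(\tilde Y_i))\Big|\le2\zeta\big(\Delta(\theta)+\Delta(\alpha)\big)+\frac{\zeta m}n. \tag{12}
$$

For $\theta\in N_{\delta'}$ and $\alpha\notin N_\delta$, we still have $\tilde M_n(\theta,\alpha)<0$. Since $-B_-\le b\le B_+$, we obtain

$$
(1-2\zeta)\Delta(\tilde\theta)-\frac{(B_++\zeta)m}n\le\tilde M_n(\tilde\theta,\hat\theta_n)\le\tilde D_n(\tilde\theta)\le\tilde D_n(\hat\theta_n)\le\frac{(B_-+\zeta)m}n .
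$$

Thus $n\Delta(\tilde\theta)\le(B+2\zeta)m/(1-2\zeta)$, which is at most $B'm$ for small $\zeta$. Finally, $\varepsilon$ is arbitrary. ∎

To show that $B$ is the right constant, we compute the response of the estimator to outliers at a regular parameter.

- **A4.** $N$ lies in an open set $O\subset\mathbb R^d$ of parameters on which $h(\theta,\alpha)/|\theta-\alpha|$ is bounded away from $0$ and $\infty$. On $O$, $\log p_\theta(y)$ is $\mathcal C^2$ in $\theta$, with Hessian dominated by a $P_0$-integrable function. The matrix $-P_0\nabla^2\log p_{\theta_0}$ is positive definite.
- **A5.** There are a vector $\nu\ne0$ and points $z_\sigma\in\mathcal Y$ such that $u_{\theta_0+\sigma x,\theta_0}(z_\sigma)\to\nu\cdot x$ as $\sigma\downarrow0$, uniformly for bounded $x$.

Assumption A5 provides outliers whose score is about $\nu/\sigma$. After a linear change of parameter and a rescaling of $\sigma$, the matrix in A4 is the identity and $|\nu|=1$. We use these coordinates.

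For $S>0$, put $f_S(y)=y^2/2+b(Sy)$, and let $\Psi(S)$ be the slope at $0$ of the greatest convex minorant of $f_S$. This slope exists. If the minorant touches $f_S$ at $0$, its only subgradient there is $f_S'(0)=S$. Otherwise it is affine near $0$.

**Theorem 4.** *Assume A1–A5. Let $1\le m=o(n)$ and $\sigma_n=\sqrt{m/n}$. Replace $m$ observations by $z_{\sigma_n/S}$. Then every minimizer of $\tilde D_n$ satisfies*

$$
\tilde\theta=\hat\theta_n+\sigma_n\big(\Psi(S)\nu+o_P(1)\big),\qquad L_n(\hat\theta_n)-L_n(\tilde\theta)=\big(\tfrac12\Psi(S)^2+o_P(1)\big)m .
$$

*Moreover, $\Psi(S)=S$ for all small $S$, and $\Psi(S)\to\sqrt{2B}$ as $S\to\infty$. Hence Theorem 3(b) fails for every $B'<B$.*

*Proof.* Write $\theta=\hat\theta_n+\sigma_nt$ and $\alpha=\hat\theta_n+\sigma_nx$. We have $\hat\theta_n-\theta_0=O_P(\sigma_n)$, and $\nabla L_n(\hat\theta_n)=0$ with probability tending to one. Taylor's formula gives $\Delta(\theta)/\sigma_n^2=|t|^2/2+o_P(1)$. By A5 and (12), uniformly for bounded $(t,x)$ and in probability,

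$$
\sigma_n^{-2}\tilde M_n(\theta,\alpha)\to\tfrac12|t|^2-\tfrac12|x|^2-b\big(S\nu\cdot(t-x)\big).
$$

Only those $\alpha$ with $\tilde M_n(\theta,\alpha)\ge0$ matter in the supremum. For bounded $t$ they lie in $N_\delta$, and (12) gives $\Delta(\alpha)=O_P(\sigma_n^2)$. By (6) and A4, they have $x=O_P(1)$.

Write $t=t_1\nu+t_\perp$ with $t_\perp$ orthogonal to $\nu$, and substitute $y=\nu\cdot(t-x)$. We obtain, uniformly for bounded $t$,

$$
\sigma_n^{-2}\tilde D_n(\theta)\to\tfrac12|t_\perp|^2+f_S^*(t_1),\qquad f_S^*(t_1)=\sup_y\{t_1y-f_S(y)\}.
$$

The minimizers of the conjugate $f_S^*$ are the subgradients at $0$ of the convex minorant of $f_S$. The continuous limit above therefore has the unique minimizer $\Psi(S)\nu$. Theorem 3(a) shows that minimizers of $\tilde D_n$ have $t=O_P(1)$. Both expansions follow.

Since $|b(u)-u|\le Cu^2$, we have $f_S(y)\ge Sy$ for all $y$ when $S$ is small. Then $\Psi(S)=S$.

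For the limit, write $f_S^*=\max(g_-,g_+)$, where the supremum is restricted to $y\le0$ and to $y\ge0$ respectively. The function $g_-$ is nonincreasing and $g_+$ is nondecreasing. For fixed $t>0$, as $S\to\infty$,

$$
g_-(t)\to B_-,\qquad g_+(t)\to(t^2/2-B_+)_+ .
$$

If $t<\sqrt{2B}$, then $f_S^*(t)=g_-(t)$ for large $S$. No point to the left of $t$ gives a smaller value, so $\Psi(S)\ge t$. In the same way, $t>\sqrt{2B}$ gives $\Psi(S)\le t$ for large $S$. ∎

The influence function predicts the displacement $\sigma_nS\nu$. It sees only the linear part of $\Psi$, which explains why it cannot detect this robustness. The next result shows that finiteness of $B$ is necessary.

**Theorem 5.** *Suppose that $B=\infty$. Consider the model $\mathcal N(\theta,1)$, $\theta\in[-A,A]$, with any $A>0$. Fix $y_1,\dots,y_{n-1}$ and let $y_n\to+\infty$. Then every minimizer of $\hat D_n$ tends to $A$.*

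*Proof.* We have $|a(u)|+|b(u)|\le C|u|e^{q|u|}$ for some $q$. Hence there is a constant $C_0$, independent of $y_n$, such that

$$
\big|M_n(\theta,\alpha)+\tfrac1nb(u_{\theta\alpha}(y_n))\big|\le C_0|\theta-\alpha| .
$$

Put $z=y_n-A>0$. Then $u_{\theta\alpha}(y_n)$ has the sign of $\theta-\alpha$ and absolute value at least $z|\theta-\alpha|$.

Suppose that $B_-=\infty$. We have $\hat D_n(A)\le2AC_0$. For any $\eta>0$ and all $\theta\le A-\eta$,

$$
\hat D_n(\theta)\ge M_n(\theta,A)\ge-2AC_0-\tfrac1nb(-\eta z)\to\infty ,
$$

which proves the claim.

Suppose that $B_+=\infty$. Choose $u_1$ with $b(u_1)\ge2nAC_0$, and $c_1>0$ with $b(u)\ge c_1u$ on $[0,u_1]$. When $c_1z\ge nC_0$, we have $b(zx)\ge nC_0x$ for $0\le x\le2A$. Therefore $\hat D_n(A)=0$. When also $z>nC_0$, every $\theta<A$ satisfies

$$
M_n(\theta,\theta+x)\ge-C_0x-\tfrac1nb(-zx)>0
$$

for small $x>0$. Thus $A$ is the only minimizer. ∎

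**Remark 1.** Theorem 6 of the preprint version of [8] asserts the identity with the MLE in exponential families, without restricting the sample, for a class of $\varphi$ that includes Le Cam's divergence. Its argument examines derivatives at one point only. Theorem 3, applied to the normal location model, shows that the identity cannot hold on all samples when $B<\infty$.

**Remark 2.** Up to a constant factor, the $\rho$-criterion of [11] built on $(x-1)/(x+1)$ is $\sup_\alpha\{-P_nb(u_{\theta\alpha})\}$ with $b(u)=4\tanh(u/4)$. Proposition 2 holds for it with $\beta=0$ and no term $j$. Proposition 3 follows from antisymmetry and from $-P_\theta b(u)\le2P_\theta(e^{-u/2}-1)=-h^2(\theta,\alpha)$. The remaining proofs are unchanged. Theorems 2–4 therefore hold for exact minimizers of this criterion, with $B=8$.

## IV. Examples

### A. Gaussian mixtures with known variance

Consider mixtures of $k$ densities $\mathcal N(\mu_j,\mathrm{Id})$ on $\mathbb R^\ell$. The means lie in a compact set and the weights in a closed subset of the simplex. This includes the two-component model with bounded means of [1].

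For bounded complex parameters, $|p_\theta(y)|\le Ce^{-|y|^2/2+C|y|}$. Also $\underline p(y)\ge C^{-1}e^{-|y|^2/2-C|y|}$. Proposition 1 gives A1, A2 and A3′.

**Conclusion 1.** *For every $\varphi$ and every true parameter, including those with equal means or zero weights, the MD$\varphi$DE equals the MLE with probability tending to one. If $B<\infty$, Theorem 3 also applies.*

On large clean samples, the algorithms of [1] applied to (1) and the EM algorithm therefore have the same global target.

### B. Gaussian mixtures with free covariances

Now let the weights, means and positive definite covariances be unrestricted. For $k\ge2$ the likelihood is unbounded. Suppose that $P_0$ has $k$ distinct components with positive weights, and that $B<\infty$. Assumption A3 follows from (F4).

Along almost every ray, distinct Gaussian densities are ordered, with exponentially growing ratios. They are therefore linearly independent over the polynomials. This gives identifiability up to labels and a nonsingular Fisher information. It follows that $h(\theta,\alpha)\asymp|\theta-\alpha|$ near $\theta_0$.

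Suppose that $h(\theta_i,\theta_0)\to0$. Along a subsequence the weights converge. Each component either converges in its parameters to a nondegenerate Gaussian, or converges vaguely to a singular measure, possibly zero. The limits add up to $P_0$, so the singular parts contribute nothing. Linear independence then forces $\theta_i\to\theta_0$ up to labels. Thus, for small $\delta_0$, $N$ is a compact subset of a small parameter ball.

On this ball the first two $\theta$-derivatives of $\log p_\theta$ are bounded by a polynomial in $y$, and $\bar p$ has Gaussian tails. We have

$$
s_{\theta\alpha}=\frac{\theta-\alpha}{h(\theta,\alpha)}\cdot\int_0^1\nabla\log p_{\alpha+t(\theta-\alpha)}\,dt .
$$

The first factor is bounded. Treating it as an additional index, (F1) gives A1. Smoothness and the same bounds give A2 and A4.

For A5, take $z_\sigma=v/\sqrt\sigma$ on a ray along which one component, with covariance $\Sigma$, dominates. The limit in A5 is $\frac12v^\top\Sigma^{-1}x_\Sigma\Sigma^{-1}v$, where $x_\Sigma$ is the perturbation of $\Sigma$. This is a nonzero linear form.

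**Conclusion 2.** *With no constraint or penalty, the MD$\varphi$DE equals the consistent local maximizer of the likelihood with probability tending to one. Its worst-case asymptotic price per outlier is exactly $B$.*

### C. Weibull mixtures

Criterion (1) is invariant under smooth changes of variable. After taking logarithms, a Weibull component has density $\kappa\exp(t-e^t)$ with $t=\kappa(y-\mu)$, where $\kappa$ now denotes the shape. This is a location–scale family, so the argument with vague limits applies, and so does (F4).

As $y\to+\infty$, the ratio of two distinct components, suitably ordered, grows faster than any exponential. A nonzero combination of $1$ and the two scores $1-e^t$ and $1+t-te^t$ grows at most exponentially and stays away from zero. This gives identifiability and a nonsingular information.

The $\theta$-derivatives of $\log p_\theta$ grow at most polynomially on the left and exponentially on the right. The envelope $\bar p$ decays exponentially on the left and doubly exponentially on the right. Hence A1–A4 follow as above. If the smallest true shape is unique, A5 holds with $z_\sigma=-1/\sigma$.

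**Conclusion 3.** *Conclusion 2 holds for Weibull mixtures whose $k$ true components have positive weights and distinct shapes.*

### D. Cauchy models

Consider mixtures of $k\ge1$ Cauchy densities, with locations and positive scales in compact sets. On a small complex neighborhood of the parameters, $|p_\theta(y)|\le C/(1+y^2)$, and $\underline p$ has a lower bound of the same form. Proposition 1 applies with $W/\underline p$ bounded, so Conclusion 1 holds. This covers the Pearson $\chi^2$ example of [1] on any compact interval of scales.

## V. Conclusions

Under the stated assumptions, the choice of $\varphi$ has no effect on the MD$\varphi$DE for large clean samples, even at singular parameters. With few outliers, its worst-case effect is measured by the single number $B$. The lack of robustness reported in earlier work comes from the use of divergences with $B=\infty$, and it can be removed without smoothing.

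The results have three limits. They are asymptotic for a fixed model and a fixed $\varphi$, so they do not say how small $B$ should be at a given sample size. The displacement in Theorem 4 is of order $\sqrt{m/n}$, which is larger than the order $m/n$ of estimators with bounded influence. Finally, the theorems concern global minimizers of (1), and they do not guarantee that an iterative algorithm finds one.
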